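\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\vol}{vol}

\title{Hamiltonian Paths on a Regular Polygon:\\ Distinct Euclidean Lengths and Euler's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A(n)$ be the number of distinct Euclidean lengths of Hamiltonian paths through the vertices of a regular $n$-gon (OEIS A030077). This sequence drops sharply when $n$ has several small prime factors, because many different combinations of chords then have the same total length. We ask how far it can drop, and we prove that
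$$\liminf_{n\to\infty}A(n)^{1/n}=\exp\left(e^{-\gamma}/2\right)\approx 1.324,\qquad \limsup_{n\to\infty}A(n)^{1/n}=3\sqrt3/2\approx 2.598,$$
where $\gamma$ is Euler's constant. The lower limit is attained along the factorials. More generally, we determine $A(n)$ up to a factor $e^{o(n)}$ for all $n$, and show that its exponential growth rate is governed by the small odd primes dividing $n$. These results strengthen a recent quasi-polynomial lower bound of Gutekunst for powers of 2. They do not assume the Buratti-Horak-Rosa conjecture.
\end{abstract}

\section{Introduction}

This paper connects two counting problems. The first concerns Hamiltonian paths through $n$ equally spaced points on the unit circle. An edge that skips $i$ positions around the circle is a chord of Euclidean length $2\sin(\pi i/n)$. In the On-Line Encyclopedia of Integer Sequences \cite{OEIS}, sequence A352568 counts the multisets of chord lengths that Hamiltonian paths can use, and sequence A030077 counts their possible totals. We write $B(n)$ for the first count and $A(n)$ for the second. The Buratti-Horak-Rosa conjecture \cite{HR} predicts $B(n)$ exactly. McKay and Peters \cite{MP} computed both sequences through $n=37$, and remarked that there is no corresponding conjecture for $A(n)$.

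The second problem is to count the distinct sums that can be formed from a limited number of roots of unity (see, e.g., Beck and Ho\c{s}ten \cite{BH}). It enters because chords satisfy linear relations. When $n=12$, for instance, chords skipping 1, 3 and 6 positions have the same total length as chords skipping 2, 2 and 5 positions. Such relations make $A(n)$ erratic. The tables in \cite{MP} give
$$A(29)=17{,}620{,}076{,}360,\qquad A(30)=1{,}511{,}122{,}441,\qquad A(31)=114{,}955{,}808{,}528.$$

Gutekunst \cite{Gut} recently met both sequences while studying how the edge-length polytope of circulant TSP depends on the factorization of $n$. He proved that they are at least $n^{(\log_2 n-3)/2}$ when $n$ is a power of 2, and described this as the first superpolynomial lower bound for either one. For powers of 2, however, there are no relations among the chords. We ask about the opposite extreme: \emph{how small can the factorization of $n$ make $A(n)$?}

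There is a good reason to expect a subexponential answer. The chord lengths span a rational vector space of dimension only $\varphi(2n)/2$, where $\varphi$ is Euler's totient function (see the proof of Theorem 3 in \cite{MP}). When $n$ is a factorial this dimension is $o(n)$. Any linearly independent set of chords then has only $e^{o(n)}$ sums with $n-1$ terms.

Our main result is that $A(n)$ nevertheless grows exponentially, and that its smallest growth rate has a closed form:
$$\liminf_{n\to\infty}\frac{\log A(n)}{n}=\frac{e^{-\gamma}}{2}.$$
The constant comes from a balance between two effects. If $n$ is divisible by exactly the primes up to $z$, the dimension shrinks by a factor of order $\log z$. At the same time, the lattice generated by the chords becomes so fine that each remaining dimension carries on the order of $\log z$ bits. The main difficulty is to show that a path can reach enough of this lattice, since it has only $n-1$ edges and cannot use a chord a negative number of times.

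We also determine $\log A(n)$ to within $o(n)$ for all $n$. For example, $A(n)^{1/n}$ tends to about $2.598$ along the powers of 2, to about $2.322$ along the powers of 3, and to about $1.324$ along the factorials. Large prime factors have a negligible effect on this rate, however many of them there are. In contrast, $B(n)^{1/n}$ tends to $3\sqrt3/2$ regardless of the factorization.

\subsection{Outline}

Section \ref{sec:bg} gives notation and the results we cite. Section \ref{sec:rate} defines the growth rate, computes it in small cases, and states the two main theorems. Section \ref{sec:roots} gives upper bounds on the number of sums of roots of unity. Section \ref{sec:paths} transfers counts from sums of chords to Hamiltonian paths. Section \ref{sec:lb} proves the lower bound $e^{-\gamma}/2$, using one numerical estimate from Appendix \ref{sec:app}.

\section{Background and Notation}\label{sec:bg}

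\subsection{Edge Lengths and Euclidean Lengths}

Let $n\geq3$ and $d=\lfloor n/2\rfloor$. The \emph{length} of an edge $\{i,j\}$ on the vertex set $\Z_n$ is $\min\{|i-j|,n-|i-j|\}$. The \emph{edge-length vector} $t\in\Z^d$ of a path records how many edges of each length it uses. Let $\cR_n$ be the set of edge-length vectors of Hamiltonian paths, and let
$$\Len(t)=\sum_{i=1}^d 2t_i\sin(\pi i/n).$$
Then $B(n)=|\cR_n|$ and $A(n)=|\Len(\cR_n)|$. McKay and Peters \cite{MP} showed that $A(n)=B(n)$ when $n$ is a prime, twice a prime, or a power of 2. The bound of \cite{Gut} comes from counting the paths produced by a greedy algorithm for circulant costs.

Throughout, $p$ and $q$ are primes, and $m$ and $M$ are odd and squarefree. We write
\begin{itemize}
\item $m(n)$ for the product of the odd primes dividing $n$,
\item $m_y$ for the product of the primes $p\leq y$ dividing $m$,
\item $M_z$ for the product of all odd primes $p\leq z$.
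\end{itemize}
We let $\zeta_m=e^{2\pi\ii/m}$, and $\mu_m$ is the group of $m$th roots of unity. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. Logarithms are natural.

\subsection{Tools}

Harmonic numbers satisfy $H_{k-1}<\log k+\gamma<H_k<\log k+\gamma+\frac1{2k}$. Mertens' theorems state that
$$\sum_{p\leq z}\frac{\log p}{p}=\log z+O(1),\qquad \sum_{p\le z}\frac1p=\log\log z+O(1),\qquad \prod_{p\leq z}\Big(1-\frac1p\Big)\sim\frac{e^{-\gamma}}{\log z}.$$
Set $S(m)=\sum_{p\mid m}\frac{\log p}{p-1}$. Since $M_z$ omits the prime 2, as $z\to\infty$ we have
\begin{equation}\label{eq:mertens}
\frac{\varphi(M_z)}{M_z}\to0\qquad\text{and}\qquad \frac{\varphi(M_z)S(M_z)}{4M_z}\to\frac{e^{-\gamma}}2 .
\end{equation}

We write $\Ent(Y)$ for the Shannon entropy of a discrete random variable. Gibbs' inequality says that $\Ent(Y)\leq-\E\log P(Y)$ for every probability distribution $P$, with equality when $Y$ has law $P$.

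We also use the Frankl-R\"odl-Pippenger matching theorem, in the following form.

\begin{thm}[see Kahn \cite{Kahn}]\label{thm:nibble}
For every $k$ and $\delta>0$ there is an $\eta>0$ with the following property. Give nonnegative weights to the edges of a $k$-uniform hypergraph. Suppose the edges through any one vertex have total weight at most $1$, and the edges through any two vertices have total weight at most $\eta$. Then there is a matching whose size is at least $1-\delta$ times the total weight of all edges.
\end{thm}

\section{The Growth Rate $h(m)$}\label{sec:rate}

\subsection{Blocks of Chords}

Suppose that $m$ divides $n$. For an integer $k$ with $0<k<n/(2m)$, the $k$th \emph{block} consists of the edge lengths represented by $k+jn/m$ for $0\leq j<m$. Reducing modulo $n/m$ shows that the blocks are disjoint and contain $m$ lengths each. They cover all but at most $m$ of the $d$ lengths. Moreover,
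\begin{equation}\label{eq:block}
2\sin\frac{\pi(k+jn/m)}{n}=2\operatorname{Im}\left(e^{\pi\ii k/n}\cdot e^{\pi\ii j/m}\right).
\end{equation}
So the contribution of a block to $\Len(t)$ is determined by a sum of the numbers $e^{\pi\ii j/m}$.

\begin{defn}
Let $\Gamma_m\subset\mathbb{C}$ be the set of nonnegative integer combinations of the \textbf{generators} $e^{\pi\ii j/m}$, $0\leq j<m$. The \textbf{size} $\|w\|$ of $w\in\Gamma_m$ is the least number of generators, with repetition, that sum to $w$. Define
$$G_m(x)=\sum_{w\in\Gamma_m}x^{\|w\|},\qquad h(m)=\inf_{0<x<1}\left(\frac{\log G_m(x)}{2m}-\log x\right).$$
\end{defn}

The series converges, since $G_m(x)\leq(1-x)^{-m}$. It is a one-sided version of the growth series of $\Z[\zeta_m]$, whose generators are all the $m$th roots of unity. Beck and Ho\c{s}ten \cite{BH} studied that series for fixed $m$, with their strongest results covering at most two odd prime factors. Here the number of prime factors must tend to infinity.

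\begin{prop}\label{prop:basic}
(a) The number $2m\,h(m)$ is the maximum of $\Ent(Y)$ over random $Y\in\Gamma_m$ with $\E\|Y\|\leq2m$. It is attained by a law of the form $P(w)=x^{\|w\|}/G_m(x)$ with mean size exactly $2m$.

(b) If $m$ divides $M$, then $h(M)\leq h(m)$.
\end{prop}

\begin{proof}
For (a), Gibbs' inequality gives $\Ent(Y)\leq\log G_m(x)-2m\log x$ for every $x$. The mean size under $P$ is continuous in $x$, and it tends to $0$ as $x\to0$ and to $\infty$ as $x\to1$. At an $x$ where it equals $2m$, the law $P$ gives equality.

For (b), the generators of $\Gamma_M$ are the generators of $\Gamma_m$ multiplied by $e^{\pi\ii j/M}$, for $0\leq j<M/m$. Thus every $w\in\Gamma_M$ can be written as $\sum_j e^{\pi\ii j/M}w_j$ with $w_j\in\Gamma_m$ and $\|w\|=\sum_j\|w_j\|$. Hence $G_M(x)\leq G_m(x)^{M/m}$.
\end{proof}

\subsection{Small Cases and Main Results}

Since $G_1(x)=1/(1-x)$, we have $h(1)=\log(3\sqrt3/2)<1$, attained at $x=2/3$. A single prime is almost as easy.

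\begin{prop}\label{prop:prime}
For an odd prime $p$, we have $G_p(x)=(1-x^{(p+1)/2})/(1-x)^p$. In particular, $h(p)<h(1)$.
\end{prop}

\begin{proof}
Every integer relation among the generators is a multiple of $\sum_j(-1)^je^{\pi\ii j/p}=0$. So each $w\in\Gamma_p$ has exactly one representation that omits at least one of the $(p+1)/2$ even-indexed generators, and this is its shortest representation.
\end{proof}

For $p=3$ the infimum is attained at $x=(\sqrt{177}-3)/14$, which gives $e^{h(3)}\approx2.322$. Our first theorem shows that $h$ describes the growth of A030077.

\begin{thm}\label{thm:growth}
As $n\to\infty$ through all integers,
$$B(n)=\big(3\sqrt3/2\big)^{n+o(n)}\qquad\text{and}\qquad A(n)=\exp\big(h(m(n))\,n+o(n)\big).$$
Moreover, $\sup_m|h(m)-h(m_y)|\to0$ as $y\to\infty$.
\end{thm}

With Propositions \ref{prop:basic} and \ref{prop:prime}, this shows that $A(n)=B(n)e^{-o(n)}$ along an increasing sequence of integers if and only if each odd prime divides only finitely many of its terms. Our main theorem identifies the other extreme.

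\begin{thm}\label{thm:main}
Every odd squarefree $m$ has $h(m)\geq e^{-\gamma}/2$, and $h(M_z)\to e^{-\gamma}/2$ as $z\to\infty$. Consequently,
$$\liminf_{n\to\infty}A(n)^{1/n}=\exp\left(e^{-\gamma}/2\right)\qquad\text{and}\qquad\limsup_{n\to\infty}A(n)^{1/n}=3\sqrt3/2.$$
These values are the limits along $n=k!$ and along $n=2^k$, respectively.
\end{thm}

\section{Intermezzo: Counting Sums of Roots of Unity}\label{sec:roots}

For $X\in\Z^{\mu_m}$, let $\ev(X)=\sum_gX_g\,g$. Up to sign, the generators of $\Gamma_m$ are exactly the elements of $\mu_m$. A shortest representation of $w\in\Gamma_m$ therefore gives an $X$ with $\ev(X)=w$ and $|X|_1=\|w\|$.

\subsection{A Triangular Basis}

Identify $\mu_m$ with $\prod_{q\mid m}\Z_q$ by $(j_q)\mapsto\prod_q\zeta_q^{j_q}$, so that $\R^{\mu_m}=\bigotimes_{q\mid m}\R^q$. The group $\mu_m$ acts on this space by \emph{translations}, which permute the coordinates. The description of the kernel of $\ev$ in these terms is classical (see de Bruijn \cite{dB} and Lam and Leung \cite{LL}). Orthogonalizing a cyclotomic basis one tensor factor at a time is also a known technique (see Lyubashevsky, Peikert, and Regev \cite{LPR}).

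In $\R^q$, let $e_0,\dots,e_{q-1}$ be the standard basis, let $\one$ be the all-ones vector, and let
$$e_k^*=e_k-\frac{e_0+\dots+e_k}{k+1},\qquad 1\leq k\leq q-1.$$
The vectors $\one,e_1^*,\dots,e_{q-1}^*$ are orthogonal, and $|e_k^*|^2=k/(k+1)$.

\begin{defn}
For a prime $p\mid m$, the vectors of \textbf{level $p$} are
$$f=\Big(\bigotimes_{q<p}e_{k_q}\Big)\otimes\one\otimes\Big(\bigotimes_{q>p}e_{j_q}\Big),\qquad 1\leq k_q<q,\quad 0\leq j_q<q,$$
where $q$ runs over primes dividing $m$. The vectors of \textbf{level $\infty$} are $f=\bigotimes_q e_{k_q}$, with $1\leq k_q<q$. In both cases, $f^*$ is obtained by replacing each $e_{k_q}$ with $e^*_{k_q}$.
\end{defn}

Order these vectors by increasing level, and within a level by decreasing $\sum_qk_q$, breaking ties arbitrarily. Let $K_y$ be the integer span of the vectors of level at most $y$, and let $K$ be the integer span of those of finite level.

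\begin{lem}\label{lem:basis}
\begin{enumerate}
\item[(a)] The vectors $f$ form a basis of $\Z^{\mu_m}$, and $K=\ker(\ev)$. Each $K_y$ is invariant under translations. The restriction of any $X\in K_y$ to a coset of $\mu_{m_y}$ evaluates to $0$.
\item[(b)] The vectors $f^*$ are the Gram-Schmidt orthogonalization of this basis.
\item[(c)] There are $\varphi(m)$ vectors of level $\infty$, each with $|f^*|\leq1$. The product of the $|f^*|$ is $e^{-\varphi(m)S(m)/2}$ over level $\infty$, and $e^{\varphi(m)S(m)/2}$ over all finite levels.
\item[(d)] The sum of $1/|f^*|$ over finite levels greater than $y$ is at most $\delta(y)m$, where $\delta(y)$ does not depend on $m$ and tends to $0$ as $y\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply $\Z^q=\Z\one\oplus\Z e_1\oplus\dots\oplus\Z e_{q-1}$ to the smallest prime, and use induction, to see that the vectors form a basis. Consider the quotient map onto
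$$\bigotimes_{q\leq y}(\Z^q/\Z\one)\otimes\bigotimes_{q>y}\Z^q.$$
It kills the vectors of level at most $y$ and sends the others to a basis, so its kernel is $K_y$. Since $\bigotimes_{q\mid m_y}\Z[\zeta_q]\cong\Z[\zeta_{m_y}]$, this map records the evaluations of $X$ on the cosets of $\mu_{m_y}$. All the claims follow.

(b) The $f^*$ are pairwise orthogonal. Also, $e_k^*-e_k$ is a combination of $\one$ and the $e_{k'}$ with $k'>k$. So $f^*-f$ is a combination of earlier vectors of the same level, and of tensors with a factor $\one$ at a prime $q$ below that level. By the proof of (a), the latter lie in the real span of $K_q$.

(c) The first product follows from $\prod_k|e_k^*|^2=1/q$. The product over all levels is the covolume of $\Z^{\mu_m}$, which is $1$.

(d) The sum of $|f^*|^{-2}$ over level $p$ is
$$\frac{m}{p^2}\prod_{q<p,\ q\mid m}\Big(1+\frac{H_{q-1}-1}{q}\Big)\leq\frac m{p^2}\exp\Big(\sum_{q<p}\frac{\log q+\gamma-1}{q}\Big)=O\Big(\frac{m}{p(\log p)^{1-\gamma}}\Big).$$
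Since $\gamma<1$, the series $\sum_p p^{-1}(\log p)^{\gamma-1}$ converges. Now apply the Cauchy-Schwarz inequality to the at most $m$ terms.
\end{proof}

\subsection{Counting Cosets}

Write the ordered basis as $f_1,\dots,f_m$, and let $\Lambda_r$ be the integer span of $f_1,\dots,f_r$.

\begin{lem}\label{lem:count}
For each $\varepsilon>0$ there is a constant $C$, independent of $m$, with the following property. Let $r\leq s$, and let $\mathcal X\subset\Z^{\mu_m}$ be a set of vectors that are all congruent modulo $\Lambda_s$ and pairwise incongruent modulo $\Lambda_r$. Then
$$\sum_{X\in\mathcal X}e^{-\varepsilon|X|_1}\leq e^{\varepsilon m}\prod_{r<i\leq s}\Big(1+\frac{C}{|f_i^*|}\Big).$$
\end{lem}

\begin{proof}
Choose $b\geq1$ with $\sum_{|k|>b}e^{-\varepsilon|k|}\leq\varepsilon$. Write $X=X'+X''$, where $X''$ consists of the entries of absolute value greater than $b$. The sum of $e^{-\varepsilon|X''|_1}$ over all possible $X''$ is at most $(1+\varepsilon)^m\leq e^{\varepsilon m}$.

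Now fix $X''$. The corresponding vectors $X'$ have the form $X_0+\sum_{i\leq s}k_if_i$ for a fixed $X_0$, and their tuples $(k_{r+1},\dots,k_s)$ are distinct. Let $c_i=\langle X',f_i^*\rangle/|f_i^*|^2$. Then $c_i-k_i$ depends only on $k_{i+1},\dots,k_s$, and
$$|X'|_1\geq\frac{|X'|^2}b\geq\frac1b\sum_{r<i\leq s}c_i^2|f_i^*|^2.$$
Sum over $k_{r+1}$, then over $k_{r+2}$, and so on, each time using $\sum_{k\in\Z}e^{-\eta(k+\theta)^2}\leq1+\sqrt{\pi/\eta}$. This gives the result with $C=\sqrt{\pi b/\varepsilon}$.
\end{proof}

We apply this lemma twice. The first application shows that large primes cause few coincidences.

\begin{prop}\label{prop:large}
For each $\varepsilon>0$ there is a $y_0(\varepsilon)$ such that, for all $y\geq y_0(\varepsilon)$, all $m$, and all $w\in\Gamma_m$,
$$\sum\exp\Big(-\varepsilon\sum_j\|w_j\|\Big)\leq e^{2\varepsilon m}.$$
The outer sum is over all tuples $(w_j)_{0\leq j<m/m_y}$ in $\Gamma_{m_y}$ with $\sum_je^{\pi\ii j/m}w_j=w$.
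\end{prop}

\begin{proof}
Shortest representations of the $w_j$ combine into a vector $X$ with $\ev(X)=w$ and $|X|_1=\sum_j\|w_j\|$. The restrictions of $X$ to the cosets of $\mu_{m_y}$ evaluate to the numbers $e^{\pi\ii j/m}w_j$. Different tuples thus give vectors that are congruent modulo $K$ but not modulo $K_y$. Lemmas \ref{lem:count} and \ref{lem:basis}(d) bound the sum by $\exp(\varepsilon m+C\delta(y)m)$.
\end{proof}

The second application is the upper bound in Theorem \ref{thm:main}.

\begin{prop}\label{prop:upper}
$\limsup_{z\to\infty}h(M_z)\leq e^{-\gamma}/2$.
\end{prop}

\begin{proof}
Let $M=M_z$, and take one shortest representation of each element of $\Gamma_M$. These are incongruent modulo $K$. By Lemmas \ref{lem:count} and \ref{lem:basis}(c),
$$G_M(e^{-\varepsilon})\leq e^{\varepsilon M}(1+C)^{\varphi(M)}e^{\varphi(M)S(M)/2}.$$
By \eqref{eq:mertens}, $h(M)\leq 3\varepsilon/2+e^{-\gamma}/2+o(1)$ for each fixed $\varepsilon>0$.
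\end{proof}

\section{From Sums of Chords to Hamiltonian Paths}\label{sec:paths}

To count up to a factor $e^{o(n)}$, it is enough to realize edge-length vectors approximately. This is a standard type of application of Theorem \ref{thm:nibble}.

\begin{lem}\label{lem:approx}
Fix $b$ and $\delta>0$. For all large $n$, every $t\in\{0,\dots,b\}^d$ with $|t|_1=n$ is within $\ell_1$ distance $\delta n$ of $\cR_n$.
\end{lem}

\begin{proof}
Fix an integer $L>4/\delta$. Make $n$ tokens, of which $t_i$ are labeled with the length $i$. For each $v_1\in\Z_n$ and each sequence of tokens $\tau_1,\dots,\tau_L$, define $v_2,\dots,v_L$ by adding the label of $\tau_i$ to $v_i$. If the points are distinct and the tokens are distinct, add weight $1/(Ln^L)$ to the hyperedge $\{v_1,\dots,v_L,\tau_1,\dots,\tau_L\}$.

Of the $n^{L+1}$ choices, exactly $n^L$ put a given point or token in a given position. So the weight through each vertex of this hypergraph is at most $1$. For $i<j$, prescribing $v_j-v_i$ leaves at most $b$ options for $\tau_i$ once the other tokens are fixed. Hence the weight through two given points is $O(1/n)$. The same is clear for two tokens, and for a point and a token. It also follows that only an $O(1/n)$ fraction of the choices contain a repetition, so the total weight is $(1-o(1))n/L$.

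Theorem \ref{thm:nibble} gives $(1-o(1))n/L$ disjoint paths, whose edges use $(1-1/L-o(1))n$ distinct tokens. Join these paths and the remaining points into a Hamiltonian path in any way. Its edge-length vector is within $2n/L+o(n)$ of $t$.
\end{proof}

Let $\Delta_n=\{t\in\Z_{\geq0}^d:|t|_1\leq n\}$, so that $\cR_n\subset\Delta_n$.

\begin{prop}\label{prop:transfer}
$B(n)=|\Delta_n|\,e^{-o(n)}$ and $A(n)=|\Len(\Delta_n)|\,e^{-o(n)}$.
\end{prop}

\begin{proof}
Since $\Len$ is linear, it suffices to cover $\Delta_n$ by $e^{o(n)}$ translates of $\cR_n$. Fix $\varepsilon>0$, and choose $b$ as in Lemma \ref{lem:count}. We move any $t\in\Delta_n$ into $\cR_n$ in three steps.

First, subtract the vector formed by the entries greater than $b$. The number of possible such vectors is at most $e^{\varepsilon n}(1+\sum_{k>b}e^{-\varepsilon k})^d\leq e^{2\varepsilon n}$. Second, raise the sum of the entries to $n$ by adding one of $n+1$ fixed vectors in $\{0,1,2,3\}^d$. Third, use Lemma \ref{lem:approx} to add an integer vector of $\ell_1$ norm at most $\delta n$. There are at most $\delta^{-\delta n}\big(\frac{1+\delta}{1-\delta}\big)^d$ such vectors, which is at most $e^{\varepsilon n}$ for small $\delta$. So $(n+1)e^{3\varepsilon n}$ translates suffice for large $n$.
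\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:growth})]
The formula for $B(n)$ follows from $|\Delta_n|=\binom{n+d}{d}$ and Stirling's formula. For $A(n)$, fix $0<\varepsilon<1/4$ and $y\geq\max\{y_0(\varepsilon),1/\varepsilon\}$. Let $r=m(n)_y$, which takes only finitely many values as $n$ varies. We claim that
\begin{equation}\label{eq:sandwich}
h(r)-5\varepsilon-o(1)\leq\frac{\log A(n)}n\leq h(r)+o(1).
\end{equation}

For the upper bound, use blocks of $r$ lengths. By \eqref{eq:block}, the Euclidean length of a path is determined by at most $n/(2r)$ elements of $\Gamma_r$ of total size at most $n$, together with at most $r$ leftover entries of its edge-length vector. So $A(n)\leq n^rx^{-n}G_r(x)^{n/(2r)}$ for every $x\in(0,1)$.

For the lower bound, we choose larger blocks that satisfy no relations with each other. Let $m=r$ if $m(n)=r$. Otherwise let $m=m(n)/\ell$, where $\ell>y$ is the largest prime factor of $m(n)$. In both cases $m_y=r$. The degree of $\omega=e^{\pi\ii/n}$ over $\Q(\zeta_m)$ is $\nu=\varphi(2n)/\varphi(m)$. This equals $n/m$ in the first case, and $(1-1/\ell)n/m$ in the second case, where $n/m\geq\ell$. Hence $T=\lfloor(\nu-1)/2\rfloor$ satisfies
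$$(1-3\varepsilon)n\leq2Tm<n$$
for large $n$. The powers $\omega^{-T},\dots,\omega^T$ are linearly independent over $\Q(\zeta_m)$. So the map
$$(w_1,\dots,w_T)\mapsto\sum_{k=1}^T2\operatorname{Im}(\omega^kw_k)=-\ii\sum_{k=1}^T(\omega^kw_k-\omega^{-k}\overline{w_k})$$
is injective on $\Gamma_m^T$. By \eqref{eq:block}, it sends tuples of total size at most $n$ into $\Len(\Delta_n)$.

To count such tuples, draw $Tm/r$ independent elements of $\Gamma_r$ from the optimal law in Proposition \ref{prop:basic}(a). By the central limit theorem, their total size lies in $[2Tm-n^{2/3},2Tm]$ with probability at least $1/3$ for large $n$. Each such outcome has probability at most $\exp(-2Tm\,h(r)+o(n))$. So there are at least $\exp(2Tm\,h(r)-o(n))$ outcomes of total size at most $n$.

Combine each group of $m/r$ elements as in Proposition \ref{prop:large}. This turns each outcome into a tuple in $\Gamma_m^T$ of total size at most $n$. By that proposition, at most $e^{\varepsilon n}(e^{2\varepsilon m})^T\leq e^{2\varepsilon n}$ outcomes give the same tuple. Proposition \ref{prop:transfer} and $h(r)<1$ now give \eqref{eq:sandwich}.

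Finally, fix any odd squarefree $M$ and let $n=2^jM$ with $j\to\infty$. Taking $y\geq M$ and $\varepsilon$ arbitrarily small in \eqref{eq:sandwich} shows that $\frac1n\log A(n)\to h(M)$. Applying \eqref{eq:sandwich} to this sequence again gives $|h(M)-h(M_y)|\leq5\varepsilon$ for every $y\geq\max\{y_0(\varepsilon),1/\varepsilon\}$, where $M_y$ here means the product of the prime factors of $M$ up to $y$. This is the last claim of the theorem. Together with \eqref{eq:sandwich}, it gives the formula for $A(n)$.
\end{proof}

\section{Lower-Bounding the Growth Rate}\label{sec:lb}

By Proposition \ref{prop:basic}(a), we need a random element of $\Gamma_M$ with large entropy and mean size at most $2M$. We first build a random integer vector with the right entropy, which occasionally uses a generator a negative number of times. We then remove almost all of these defects without changing its value. The second step needs independence, so we reserve a sparse set of primes for it.

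For $j\geq1$, let $q_j$ be the least prime greater than $2^{j+5}$, and let $Q=\{q_1,q_2,\dots\}=\{67,131,\dots\}$. Nagura \cite{Nag} proved that there is a prime between $x$ and $6x/5$ for all $x\geq25$, so $q_j\leq38.4\cdot2^j$. For $z\geq67$, write
$$M=M_z=N\,q_1\cdots q_J,$$
where $N$ has no prime factor in $Q$. Then $J\to\infty$ as $z\to\infty$, and $S(N)=S(M)-O(1)$. We call a coset of $\mu_3$ a \emph{cell}.

For primes $p\geq5$, let
$$a_p=\prod_{5\leq q<p,\ q\notin Q}\Big(1-\frac{H_q}q\Big).$$
The series $\sum_pa_p$ converges because $\gamma>0$. Appendix \ref{sec:app} verifies that
\begin{equation}\label{eq:numerics}
a_5=1,\qquad\sum_{7\leq p\leq61}a_p<2.2,\qquad\sum_{p>61}a_p<6.8,\qquad\prod_{5\leq q\leq61}\Big(1-\frac1q\Big)<0.4.
\end{equation}

\subsection{A Random Sum with Large Entropy}

We use the basis of Section \ref{sec:roots} with $m=N$. For each prime $p\mid N$, choose a uniformly random translation $\sigma_p$. For each basis vector $f$, choose $\theta_f$ uniformly in $(-\frac12,\frac12)$. All choices are independent. Define $U\in\R^{\mu_N}$ by
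$$U=\sum_{p\mid N}\ \sum_{f\text{ of level }p}\theta_f\,\sigma_pf^*\;+\;\frac1{100}\sum_{f\text{ of level }\infty}\theta_f\frac{f^*}{|f^*|}.$$
Without the translations, the first sum would range over the error region of Babai's nearest plane algorithm \cite{Babai} for the lattice $K$. The translations spread its variance evenly over the coordinates.

\begin{lem}\label{lem:box}
(a) Given the $\sigma_p$, the vector $U$ is uniform on a box $\Omega$ of volume $\exp\big(\varphi(N)(S(N)/2-\log100)\big)$. No two distinct points of $\Omega$ are congruent modulo $K$.

(b) Let $g\neq g'$ lie in the same cell. Then $W=U_g-U_{g'}$ is symmetric about $0$, and it satisfies $\E|W|\leq0.99$ and $\E e^{4W}\leq e^9$.
\end{lem}

\begin{proof}
(a) The $f^*$ of level $p$ span the orthogonal complement of $K_{p-1}$ in the real span of $K_p$. This space is invariant under translations. So the edges of $\Omega$ are orthogonal, and Lemma \ref{lem:basis}(c) gives the volume.

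Let $0\neq X\in K$, and let $p$ be least with $X\in K_p$. The last basis vector $f$ occurring in $\sigma_p^{-1}X$ has level $p$, so $\langle X,\sigma_pf^*\rangle/|f^*|^2$ is a nonzero integer. For a difference of two points of $\Omega$, this quantity lies in $(-1,1)$.

(b) Symmetry is clear. Let $\xi_p$ be the sum of the squared coefficients in $W$ of the $\theta_f$ of level $p$. These variables are independent, with $\xi_3=0$ and $\xi_\infty\leq2\cdot10^{-4}$. Since $\E\theta_f^2=1/12$ and $\E e^{c\theta_f}\leq e^{c^2/24}$,
\begin{equation}\label{eq:moments}
\E W^2=\frac1{12}\sum_{p\leq\infty}\E\xi_p,\qquad\E e^{4W}\leq\prod_{p\leq\infty}\E e^{2\xi_p/3}.
\end{equation}

For $5\leq p<\infty$, the tensor structure writes $\xi_p$ as a product of independent factors, one for each prime $q<p$ dividing $N$:
\begin{itemize}
\item For $q=3$, the factor is $\sum_k\langle e_k^*,e_i-e_j\rangle^2$ for a uniformly random pair $\{i,j\}$. The three pairs give $1,\frac54,\frac54$, with mean $\frac76$.
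\item For $q\geq5$, the factor is $\sum_k\langle e_k^*,e_j\rangle^2$ for a uniformly random $j$. Its mean is $\frac1q\sum_k\frac k{k+1}=1-H_q/q$. It is at most $(1-1/q)^2$, because $|e_k^*|^2\leq1-1/q$ and the projection of $e_j$ onto $\one^\perp$ has squared norm $1-1/q$.
\end{itemize}
Thus $\E\xi_p=\frac76a_p$. By \eqref{eq:numerics} and \eqref{eq:moments}, $\E W^2<0.973$, and so $\E|W|\leq0.99$.

We also have $\xi_5\leq1.25$, $\xi_p\leq0.8$ for $p\geq7$, and $\xi_p\leq0.2$ for $p>61$. If $0\leq\xi\leq c$, convexity gives $\log\E e^{2\xi/3}\leq\frac{e^{2c/3}-1}{c}\,\E\xi$. The coefficient is less than $0.881$ for $c=0.8$, and less than $0.714$ for $c=0.2$. Therefore
$$\log\E e^{4W}\leq\tfrac23(1.2502)+\tfrac76(0.881\cdot2.2+0.714\cdot6.8)<9.\qedhere$$
\end{proof}

Place an independent copy of $U$ on each coset $g\mu_N$, for $g\in\mu_{M/N}$. We continue to write $U$ for the resulting vector in $\R^{\mu_M}$.

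Each cell of $\mu_M$ can be listed as $(g_1,g_2,g_3)=\pm(\alpha,\alpha',-\alpha-\alpha')$, where $\alpha$, $\alpha'=e^{2\pi\ii/3}\alpha$, and $\alpha+\alpha'=e^{\pi\ii/3}\alpha$ are generators of $\Gamma_M$. The cell contributes $u\alpha+v\alpha'$ to $\ev(X)$, where, with the same sign,
$$u=u(X)=\pm(X_{g_1}-X_{g_3}),\qquad v=v(X)=\pm(X_{g_2}-X_{g_3}).$$
If $u,v\geq0$, this contribution is a sum of only $\max\{u,v\}$ generators. Our budget of $2M$ allows an average of 6 generators per cell, so we can afford to center $u$ and $v$ at $11/2$.

For each cell, choose an independent $\tau$ uniformly in $[0,1)$, and define $X\in\Z^{\mu_M}$ on that cell by
$$X_{g_3}=\lfloor U_{g_3}\rfloor,\qquad u(X)=\lfloor u(U)+\tau+\tfrac{11}2\rfloor,\qquad v(X)=\lfloor v(U)+\tau+\tfrac{11}2\rfloor.$$
The \emph{slack} of the cell is
$$s=\min\{u,\ v,\ 11-u,\ 11-v,\ 11-|u-v|\}.$$
It is nonnegative exactly when $0\leq u,v\leq11$.

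\begin{lem}\label{lem:round}
We have $\Ent(\ev X)\geq\varphi(M)(S(N)/2-\log100)$. On each cell, $\E\max\{u,v\}\leq5.995$ and $\E e^{-4s}\leq8\cdot10^{-5}$.
\end{lem}

\begin{proof}
Write $\ev X=\sum_{g\in\mu_{M/N}}gY_g$, where $Y_g\in\Z[\zeta_N]$ comes from the coset $g\mu_N$. Fix one coset, and condition on its $\sigma_p$ and $\tau$. The rounding map $U\mapsto X$ commutes with adding integer vectors, so its fibers have volume $1$. The points $U$ giving one value of $Y_g$ form the union of the $K$-translates of one fiber. By Lemma \ref{lem:box}(a), this union meets $\Omega$ in volume at most $1$. So each value of $Y_g$ has probability at most $1/\vol\Omega$.

The $Y_g$ are independent, and some $\varphi(M/N)$ of the $g$ are linearly independent over $\Q(\zeta_N)$. Conditioning on the remaining $Y_g$ shows that each value of $\ev X$ has probability at most $(\vol\Omega)^{-\varphi(M/N)}$. This gives the entropy bound.

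Now fix a cell. Lemma \ref{lem:box}(b) applies to each of $u(U)$, $v(U)$, and $u(U)-v(U)$. Given $U$, the variable $u$ has mean $u(U)+11/2$ and lies in an interval of length $1$, and likewise for $v$. Since the same $\tau$ is used for both, $u-v$ never has the opposite sign to $u(U)-v(U)$. Hence
$$\E\max\{u,v\}=\tfrac{11}2+\tfrac12\E|u-v|=\tfrac{11}2+\tfrac12\E|u(U)-v(U)|\leq5.995.$$
Hoeffding's lemma says that a mean-zero variable $R$ in an interval of length $1$ has $\E e^{\lambda R}\leq e^{\lambda^2/8}$. So each of the first four terms defining $s$ contributes at most $e^{-22+2+9}$ to $\E e^{-4s}$. For the last term, use $|u-v|\leq|u(U)-v(U)|+1$. In total, $\E e^{-4s}\leq4e^{-11}+2e^{-31}<8\cdot10^{-5}$.
\end{proof}

\subsection{Repairing Negative Coefficients}

If we simply discarded the cells of negative slack, Lemma \ref{lem:round} would leave us with a small but linear loss in entropy. We use the reserved primes to reduce the loss to $o(M)$. Each reserved prime roughly squares the probability of failure, much as each stage does in the iterated product codes of Elias \cite{Elias}.

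\begin{defn}
For $0\leq j\leq J$, a \textbf{$j$-cluster} is a coset of $\mu_{3q_1\cdots q_j}$ in $\mu_M$, so that the $0$-clusters are the cells. For $j\geq1$, a $j$-cluster $\cC$ is the union of $q_j$ \textbf{children} $\cC_i$, which are $(j-1)$-clusters. Its \textbf{slack} is
$$s(\cC)=\min_{|I|\geq2}\sum_{i\in I}s(\cC_i).$$
A vector in $\Z^{\cC}$ is \textbf{valid} if $0\leq u,v\leq11$ on every cell of $\cC$. It is \textbf{repairable} if it has the same evaluation as some valid vector in $\Z^{\cC}$.
\end{defn}

\begin{lem}\label{lem:repair}
For every cluster $\cC$ and every $Z\in\Z^{\cC}$, the vector $X|_{\cC}+Z$ is within $\ell_1$ distance $\max\{0,|Z|_1-s(\cC)\}$ of a repairable vector. In particular, $X|_{\cC}$ is repairable if $s(\cC)\geq0$.
\end{lem}

\begin{proof}
We use induction on $j$. On a cell, unit changes move $(u,v)$ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. Each changes the slack by at most $1$, so it suffices to show that a vector of slack $s<0$ becomes valid after at most $-s$ unit changes. If $u$ and $v$ lie outside $[0,11]$ on opposite sides, then $|u-v|-11$ changes suffice. Otherwise, the larger of their distances to $[0,11]$ suffices.

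Now let $j\geq1$. Let $Z_i$ be the restriction of $Z$ to $\cC_i$, and let $k_i=|Z_i|_1-s(\cC_i)$. Then
\begin{equation}\label{eq:excess}
\sum_{i\in I}k_i\leq|Z|_1-s(\cC)\qquad\text{whenever }|I|\geq2.
\end{equation}
Unless exactly one $k_i$ is positive, we are done by applying the induction hypothesis to each child.

In the remaining case, number the children so that $k_1>0\geq k_2\geq k_3\geq\cdots$. By induction, there is a $V\in\Z^{\cC_1}$ with $|V|_1\leq k_1$ such that $X|_{\cC_1}+Z_1+V$ is repairable. Split it into integer vectors $V=V'+V''$ with
$$|V'|_1\leq-k_2,\qquad|V''|_1\leq\max\{0,k_1+k_2\}.$$
The children are the translates of $\cC_1$ by $\mu_{q_j}$. Let $\widetilde V$ be the sum of the corresponding translates of $V'$. Since the elements of $\mu_{q_j}$ sum to zero, $\ev\widetilde V=0$.

Consider $X|_{\cC}+Z+V''+\widetilde V$. It is repairable on $\cC_1$ by the choice of $V$. On any other child $\cC_i$, its $\ell_1$ distance from $X$ is at most $|Z_i|_1-k_2\leq s(\cC_i)$, so it is repairable there by induction. Hence $X|_{\cC}+Z+V''$ is repairable, and \eqref{eq:excess} with $I=\{1,2\}$ gives the required bound on $|V''|_1$.
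\end{proof}

\begin{lem}\label{lem:square}
Let $\beta_j$ be the maximum of $\E e^{-4s(\cC)}$ over all $j$-clusters. Then $\beta_j\leq8\cdot10^{-5}\cdot4^{-j}$ for $0\leq j\leq J$, and $q_j\beta_{j-1}\leq0.0123\cdot2^{-j}$ for $1\leq j\leq J$.
\end{lem}

\begin{proof}
Lemma \ref{lem:round} handles $j=0$. For $j\geq1$, induction and $q_j\leq38.4\cdot2^j$ show that $x=q_j\beta_{j-1}\leq0.0123\cdot2^{-j}$. Distinct cells of a cluster lie in distinct cosets of $\mu_N$, so the slacks of its children are independent. Summing over the sets $I$ in the definition of slack gives
$$\beta_j\leq\sum_{k\geq2}\binom{q_j}k\beta_{j-1}^k\leq e^x-1-x\leq0.51x^2\leq8\cdot10^{-5}\cdot4^{-j}.\qedhere$$
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof (of Theorem \ref{thm:main})]
We turn $X$ into a valid vector $X'$. Discard each $J$-cluster of negative slack, by setting $X'=0$ there. Treat a cluster of nonnegative slack recursively:
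\begin{itemize}
\item If it is a cell, keep $X$.
\item If all of its children have nonnegative slack, treat each child.
\item Otherwise, use Lemma \ref{lem:repair} to replace $X$ on the cluster by a valid vector with the same evaluation.
\end{itemize}
Then $Y=\ev X'$ lies in $\Gamma_M$.

First we bound the size of $Y$. A cell is changed only if some cluster containing it has a child of negative slack. Slacks are integers, so Markov's inequality and Lemma \ref{lem:square} bound the probability of this event by
$$e^{-4}\sum_{j=1}^Jq_j\beta_{j-1}<0.0003.$$
A changed cell needs at most 11 generators, and an unchanged cell needs at most $\max\{u,v\}$. Also $\max\{u,v,0\}\leq\max\{u,v\}+e^{-4s}$. By Lemma \ref{lem:round},
$$\E\|Y\|\leq\frac M3\left(5.995+8\cdot10^{-5}+11\cdot0.0003\right)<2M.$$

Next we bound its entropy. For each cell, let $\chi$ indicate that its $J$-cluster was discarded. The difference $\ev X-Y$ is a function of the $2M/3$ integers $\chi u(X)$ and $\chi v(X)$. The second moments of $u(X)$ and $v(X)$ are bounded by an absolute constant, so each of these integers has mean absolute value $O(\sqrt{\beta_J})=o(1)$. By Gibbs' inequality, an integer variable with mean absolute value at most $\delta<1$ has entropy at most $\log\frac{1+\delta}{1-\delta}+\delta\log\frac1\delta$. Hence $\Ent(\ev X-Y)=o(M)$ as $z\to\infty$.

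Proposition \ref{prop:basic}(a), Lemma \ref{lem:round}, and \eqref{eq:mertens} now give
$$h(M)\geq\frac{\Ent(Y)}{2M}\geq\frac{\varphi(M)}{2M}\Big(\frac{S(N)}2-\log100\Big)-o(1)=\frac{e^{-\gamma}}2-o(1).$$
With Proposition \ref{prop:upper}, this shows that $h(M_z)\to e^{-\gamma}/2$. Any odd squarefree $m$ divides $M_z$ for large $z$, so Proposition \ref{prop:basic}(b) gives $e^{-\gamma}/2\leq h(m)\leq h(1)$. The statements about $A(n)$ follow from Theorem \ref{thm:growth}, since $m(k!)=M_k$ and $m(2^k)=1$.
\end{proof}

\section{Conclusions}

Theorems \ref{thm:growth} and \ref{thm:main} show that small odd prime factors lower the exponential growth rate of A030077, but never below $e^{-\gamma}/2$. The same estimates hold for Hamiltonian cycles, because adding or deleting one edge changes each count by a factor of at most $d$. In particular, $(3\sqrt3/2)^{n+o(n)}$ integer points of the edge-length polytope studied in \cite{Gut} come from tours.

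Our proofs give no explicit bounds on the $o(n)$ terms, and we have computed $G_m$ only when $m$ is 1 or a prime. It would be interesting to find $G_{pq}$ in closed form, and to determine how quickly $h(M_z)$ approaches its limit.

\appendix

\section{Numerical Bounds on the Products $a_p$}\label{sec:app}

Here we verify \eqref{eq:numerics}.

\subsection{Primes up to 61}

Direct multiplication gives $\prod_{5\leq q\leq61}(1-1/q)=0.3947\ldots$, and the following values, rounded up.

\begin{center}
\begin{tabular}{|c|cccccccc|}\hline
$p$&7&11&13&17&19&23&29&31\\
$a_p$&.5434&.3421&.2482&.1875&.1496&.1217&.1019&.0880\\ \hline
$p$&37&41&43&47&53&59&61&67\\
$a_p$&.0766&.0679&.0608&.0546&.0495&.0452&.0417&.0384\\ \hline
\end{tabular}
\end{center}

\noindent The entries for $7\leq p\leq61$ sum to $2.1787<2.2$.

\subsection{Primes Greater than 61}

We first account for the omitted primes in $Q$. The ratio $H_k/k$ is decreasing, so $H_q/q<0.075$ for $q\in Q$, and
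$$\sum_{q\in Q}\frac{H_q}q\leq\sum_{k\geq6}\frac{k\log2+0.586}{2^k}=\frac{7\log2+0.586}{32}<0.17.$$
Since $-\log(1-x)\leq1.05x$ for $0\leq x\leq0.075$, it follows that $\prod_{q\in Q}(1-H_q/q)^{-1}<1.2$.

Rosser and Schoenfeld \cite[Theorem 6]{RS} proved that, for $x>1$,
$$\sum_{q\leq x}\frac{\log q}q>\log x+E-\frac1{2\log x},\qquad E=-1.33258\ldots$$
Let $x$ increase to a prime $p\geq67$, and use $\sum_{q\leq61}(\log q)/q<2.982$. This gives
$$\exp\Big(-\sum_{67\leq q<p}\frac{\log q}q\Big)\leq\frac{e^{2.982+1.333+0.119}}p<\frac{84.5}p.$$
Also, $H_q>\log q+\gamma$ implies that $1-H_q/q\leq e^{-(\log q)/q}(1-\gamma/q)$. Therefore
$$\sum_{p\geq67}a_p\leq\frac{1.2\cdot0.0384\cdot84.5}{\gamma}\sum_{p\geq67}\frac\gamma p\prod_{67\leq q<p}\Big(1-\frac\gamma q\Big).$$
The last sum telescopes and is at most $1$. The factor in front of it is less than $6.8$.

\end{document}
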